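# A Short Proof of the NP-Completeness of the Multiple Bipartite Complete Matching Vertex Blocker Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G=(U\cup V,E)$ be a bipartite graph whose side $U$ is divided into classes $U_1,\dots,U_m$. The Multiple Bipartite Complete Matching Vertex Blocker Problem (MBCMVBP) asks how to divide $V$ into classes $V_1,\dots,V_m$ so that each $U_i$ can still be matched into $V_i$ after the loss of any $q$ vertices of $V_i$, with $q$ as large as possible. Laroche, Marchetti, Martin, Nagih and Róka proved that the decision version is strongly NP-complete for $m=2$. We give a shorter proof, by a direct reduction from satisfiability that needs no case analysis. It applies to every fixed $m\ge 2$ and every fixed $q\ge 1$.

*Keywords:* matching blocker, bipartite graph, surplus, satisfiability, NP-completeness

## 1. Introduction

A blocker problem measures how much damage a structure can absorb before it loses a required property. When workers are assigned to jobs, the damage is the absence of some workers, and the property is that all jobs can be filled. For a single shift, the number of absences that can always be tolerated is computable in polynomial time. In the MBCMVBP, introduced by Laroche et al. [5], the workers must first be shared among several shifts. The main complexity result of [5], Theorem 4 there, states that the decision version is strongly NP-complete with two shifts.

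*Our contributions.* We reprove this theorem as follows. The jobs of the first shift are the clauses of a formula, those of the second shift are its variables, and the literals are workers. Each job also has one worker of its own. Tolerating one absence then amounts to giving each job one of its literals as a backup. Hence the first shift must take a literal from every clause while leaving a literal of every variable to the second shift. This is possible exactly when the formula is satisfiable.

The argument works for every fixed number $q\ge1$ of absences, whereas $q$ grows with the instance in [5]. Our only external tools are the NP-completeness of SAT, Hall's theorem and a polynomial algorithm for bipartite matching.

*Related work.* The only earlier proof that we know is the one in [5], which is also the proof referred to in Martin's later account [7]. It starts from the stable set problem, restricted to connected graphs and to a target size of at most half the number of vertices. It uses padding vertices and four families of edges, and its converse direction examines three possible compositions of $V_1$. Membership in NP is deduced there from submodular function minimization. None of these steps is needed below.

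The ingredients of our reduction are not new. Private neighbors occur in [5], as the set $W_1$, and in Zenklusen's reduction for matching interdiction [8]. The closest use of the idea is by Adjiashvili, Bindewald and Michaels [1]. They reduce set cover to the choice of a cheapest set of machines tolerating one failure, with extra machines for the ground elements to ensure that an assignment exists. Treating both clauses and complementary pairs as sets of literals comes from the textbook reduction of satisfiability to set splitting. What we add is the observation that, with one shift for each of these two families, no count of workers has to be enforced.

*Organization of the paper.* Section 2 fixes the notation and proves a classical lemma on the surplus. Section 3 defines the problem and proves the theorem. Section 4 concludes.

## 2. Basic notions and definitions

Throughout, $G=(U\cup V,E)$ is a finite bipartite graph with $U\ne\emptyset$, and $N_G(X)$ is the set of vertices having a neighbor in $X$.

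**Satisfiability.** SAT asks whether a Boolean formula in conjunctive normal form has a satisfying assignment. It is NP-complete [2].

**Complete matchings.** A matching is *complete on $U$* if it covers $U$. The existence of such a matching can be tested in polynomial time [4].

**Theorem 1 (Hall [3]).** *$G$ has a complete matching on $U$ if and only if $|N_G(X)|\ge |X|$ for every $X\subseteq U$.*

**Surplus.** The *surplus* of $G$ is
$$\sigma(G)=\min_{\emptyset\neq X\subseteq U}\big(|N_G(X)|-|X|\big).$$

**$q$-Complete matchings.** For an integer $q\ge0$, the graph $G$ is *$q$-Complete Matchable* ($q$-CM) on $U$ if $G-D$ has a complete matching on $U$ for every $D\subseteq V$ with $|D|\le q$.

The next lemma is a classical consequence of Hall's theorem (see [6] for background). It identifies the two usual descriptions of the problem and provides a test for certificates. For $u\in U$, let $G_{u,q}$ be obtained by adding to $U$ exactly $q$ copies of $u$, each with the same neighbors as $u$.

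**Lemma 1.** *For every integer $q\ge0$, the following are equivalent:*

1. *$G$ is $q$-CM on $U$;*
2. *$\sigma(G)\ge q$;*
3. *for every $u\in U$, the graph $G_{u,q}$ has a matching covering $U$ and the copies of $u$.*

*Proof.* $(1\Leftrightarrow2)$ By Hall's theorem, condition 1 says that every non-empty $X\subseteq U$ keeps at least $|X|$ neighbors whenever at most $q$ vertices of $V$ are deleted. This means $|N_G(X)|\ge |X|+q$.

$(2\Rightarrow3)$ Let $Y$ be a non-empty subset of the enlarged side of $G_{u,q}$. Replacing the copies in $Y$ by $u$ gives a non-empty set $X\subseteq U$ with the same neighbors. Since $|Y|\le |X|+q\le |N_G(X)|$, Hall's theorem applies.

$(3\Rightarrow2)$ Given a non-empty $X\subseteq U$, choose $u\in X$. The set $X$ and the $q$ copies of $u$ are matched into $N_G(X)$, so $|N_G(X)|\ge|X|+q$. $\square$

## 3. Multiple Bipartite Complete Matching Vertex Blocker Problem (MBCMVBP)

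We keep the terminology of [5].

**Definition 1.** Given partitions $\mathcal U=\{U_1,\dots,U_m\}$ of $U$ and $\mathcal V=\{V_1,\dots,V_m\}$ of $V$, write $H_i$ for the subgraph induced by $U_i\cup V_i$. The triple $(G,\mathcal U,\mathcal V)$ is *$q$-Multiple Complete Matchable* ($q$-MCM) if each $H_i$ is $q$-CM on $U_i$. By Lemma 1, this means that
$$|N_G(X)\cap V_i|\ \ge\ |X|+q\qquad\text{for all } i \text{ and all non-empty } X\subseteq U_i. \tag{1}$$

**Definition 2 (MBCMVBP).** The input is a bipartite graph $G$ with $|U|\le|V|$ and a partition $\mathcal U$ of $U$. The *MBCMVBP* asks for a partition $\mathcal V$ maximizing $\min_i\sigma(H_i)$. Its decision version, *dec-MBCMVBP*, also receives an integer $q\ge0$ and asks whether some $\mathcal V$ makes $(G,\mathcal U,\mathcal V)$ $q$-MCM.

**Theorem 2.** *For $|\mathcal U|=2$, dec-MBCMVBP is strongly NP-complete. It remains so when $q$ is any fixed positive integer.*

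*Proof.* We begin with membership in NP, for arbitrary $m$ and $q$. If $q>|V|$, then (1) fails for every $\mathcal V$. Otherwise, condition 3 of Lemma 1 checks a proposed partition $\mathcal V$ by $|U|$ matching computations in graphs of polynomial size.

For hardness, fix $q\ge1$; the choice $q=1$ already proves the first assertion. Let $\varphi$ be an instance of SAT with at least one clause and one variable. We construct $G$ and $\mathcal U=\{U_1,U_2\}$ as follows.

- $U_1$ has a vertex for each clause, and $U_2$ has a vertex for each variable.
- $V$ has a vertex for each of the two literals of each variable. It also has $q$ *private* vertices for each $u\in U$, adjacent to $u$ alone.
- Each clause is adjacent to the literals it contains, and each variable is adjacent to its two literals.

The construction takes polynomial time, and $|U|\le|V|$.

**Claim 1.** *The formula $\varphi$ is satisfiable if and only if some partition $\{V_1,V_2\}$ of $V$ satisfies (1).*

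*Proof.* $(\Rightarrow)$ Take a satisfying assignment. Put the true literals in $V_1$, the false literals in $V_2$, and the private vertices of each $u\in U_i$ in $V_i$. Every clause has a true literal and every variable has a false one. A non-empty set $X\subseteq U_i$ is therefore adjacent in $V_i$ to at least one literal and to its $q|X|$ private vertices. As $q|X|+1\ge|X|+q$, condition (1) holds.

$(\Leftarrow)$ By (1) with $X=\{u\}$, each $u\in U_i$ has at least $q+1$ neighbors in $V_i$. At most $q$ of them are private, so one is a literal. Thus $V_1$ contains a literal of every clause, and $V_2$ contains a literal of every variable. By the second fact, $V_1$ contains no two complementary literals, so all its literals can be made true at once. By the first fact, this satisfies $\varphi$. $\square$

The only number in the constructed instance is the constant $q$, so the hardness is strong. This proves Theorem 2. $\square$

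The same proof covers more than two classes, and so yields Corollary 1 of [5].

**Corollary 1.** *For all fixed $m\ge2$ and $q\ge1$, dec-MBCMVBP with $|\mathcal U|=m$ is strongly NP-complete. In particular, the MBCMVBP is strongly NP-hard for every fixed $m\ge2$.*

*Proof.* For $i=3,\dots,m$, add a class $U_i$ consisting of one vertex with $q+1$ private neighbors. In the direction $(\Rightarrow)$ of Claim 1, let $V_i$ consist of these neighbors. The direction $(\Leftarrow)$ uses only (1) for $i\in\{1,2\}$ and the disjointness of $V_1$ and $V_2$, so it is unchanged. $\square$

**Remark 1.** The instances built in [5] have $|U_2|=1$, although the theorem there does not state this. The argument of Claim 1 also recovers that case, with $q$ part of the input. As in [5], start from the NP-complete problem of deciding whether a graph $(V',E')$ has a stable set of size $K$. We may assume $E'\ne\emptyset$ and $2\le K\le|V'|$. Set $q=K-1$, $U_1=E'$ and $U_2=\{z\}$. Let $V$ consist of $V'$ and $q$ private vertices for each $e\in E'$. Join each $e$ to its private vertices and its two ends, and join $z$ to all of $V'$.

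If $S$ is a stable set of size $K$, take $V_2=S$ and $V_1=V\setminus S$. Then $z$ has $q+1$ neighbors in $V_2$, and every non-empty $X\subseteq U_1$ has at least $q|X|+1$ neighbors in $V_1$, so (1) holds. Conversely, (1) for singletons gives $|V_2\cap V'|\ge K$ and puts an end of every edge in $V_1$, so $V_2\cap V'$ is stable.

## 4. Conclusion

Private neighbors reduce the exponentially many conditions (1) to one condition per vertex, and with two classes these conditions express satisfiability directly. The proof also shows that the difficulty begins with a single absence. For $q=0$, a suitable partition exists exactly when $G$ has a complete matching on $U$, which can be tested in polynomial time. For $q=1$ and two classes, the problem is already NP-complete.
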